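# Ranking with No Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC ranking of $n$ elements from noisy pairwise comparisons takes $\mathcal O(n\log n)$ comparisons under strong stochastic transitivity and a triangle inequality, but $\Omega(n^2)$ without the latter. We show that PAC Kemeny ranking needs neither assumption. For arbitrary preference probabilities, $\mathcal O\big(\frac n{\epsilon^2}\log^4 n\log\frac n\delta\big)$ comparisons yield an *exact* Kemeny ranking of a model in which every probability is within $\epsilon$ of its true value. This is optimal up to logarithmic factors. Under the two assumptions the guarantee is ordinary PAC ranking, and in general it is strictly stronger than approximating the Kemeny cost. Although Kemeny ranking is NP-hard, for fixed $\epsilon$ a second algorithm gives the same guarantee in time $n^{1+o(1)}$.

## 1 Introduction

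### 1.1 Motivation

Sorting is cheap because transitivity lets a few comparisons speak for all the others. When the compared objects are teams, products or the answers of a language model, outcomes are random and transitivity is doubtful. The assumptions that justify fast ranking then concern pairs that a fast algorithm never examines.

Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar [1] asked how few assumptions efficient ranking can tolerate. They found that strong stochastic transitivity alone leaves ranking quadratic, whereas ranking by Borda score is near-linear in every model. But Borda scores are coarse: an approximate Borda ranking may scramble a constant fraction of the elements even when every pair has a clear winner.

We look for a guarantee that makes sense in every model, is as sharp as PAC ranking under the usual assumptions, and always costs near-linearly many comparisons.

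### 1.2 Terminology and previous results

We use the terminology of [1]. A *model* specifies the probability $p_{x,y}=1-p_{y,x}$ that $x$ wins a comparison with $y$, for distinct $x,y\in[n]$. Comparisons are independent and chosen adaptively. Let $\tilde p_{x,y}=p_{x,y}-\frac12$, and write $x\succeq y$ if $\tilde p_{x,y}\ge0$. Throughout, $n\ge2$, $0<\epsilon<\frac12$ and $0<\delta\le\frac12$.

An order $\ell=\ell_1,\dots,\ell_n$ is an *$\epsilon$-ranking* if $\tilde p_{\ell_i,\ell_j}\ge-\epsilon$ for all $i<j$, and a *ranking* if this holds with $\epsilon=0$. For $x\succeq y\succeq z$, *strong stochastic transitivity* (SST) requires $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$, and the *stochastic triangle inequality* (STI) requires $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$.

Under both conditions, $\mathcal O(\frac n{\epsilon^2}\log\frac n\delta)$ comparisons give an $\epsilon$-ranking with probability $\ge1-\delta$ [3], improving on [2]. Under SST alone, $\Omega(n^2)$ are needed [1]. If the model is only known to have a ranking, even finding an approximate maximum takes $\Omega(n^2)$ [3].

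The classical extension of ranking to models with cycles is Kemeny's [4, 5]. The *cost* of $\ell$ is its expected number of upsets, $\sum_{i<j}p_{\ell_j,\ell_i}$. A *Kemeny ranking* minimizes the cost, or equivalently maximizes
$$V(\ell)=\tfrac12\sum_{i<j}\tilde p_{\ell_i,\ell_j}.$$
Given a rival order $\sigma$, call $(x,y)$ *disputed* if $\sigma$ puts $x$ before $y$ and $\ell$ does the opposite. The number of disputed pairs is the Kendall distance $d(\sigma,\ell)$, a metric, and
$$V(\sigma)-V(\ell)=\sum_{(x,y)\text{ disputed}}\tilde p_{x,y}.\tag{1}$$

Minimizing the cost is NP-hard [6] but has a polynomial-time approximation scheme [7]. Ailon [8] and Ailon, Begleiter and Ezra [9] showed that $n\,\mathrm{poly}(\log n,1/\epsilon)$ queries approximate the minimum within a factor $1+\epsilon$. George and Dimitrakakis [10] gave additive PAC bounds on the cost by sampling all pairs.

With noisy comparisons, however, a nearly optimal cost says little about individual elements. Take $p_{x,y}=0.6$ for all $x<y$. Moving the best element to last place multiplies the cost by only $1+\frac1n$. Borda scores do no better, since those of the top $\lfloor5\epsilon n\rfloor$ elements are within $\epsilon$ of each other.

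PAC ranking measures error differently. Say that two models are *within $\epsilon$* if each of their probabilities differs by at most $\epsilon$. An $\epsilon$-ranking is precisely an exact ranking of some model within $\epsilon$ of the true one. We ask the same of Kemeny's rule, in the following form, which is equivalent up to a factor of 2 in $\epsilon$ (Lemma 1).

**Definition.** An order $\ell$ is an *$\epsilon$-Kemeny ranking* if
$$V(\sigma)-V(\ell)\le\epsilon\,d(\sigma,\ell)\quad\text{for every order }\sigma.\tag{2}$$

In words, whichever rival is proposed, a comparison of a random disputed pair favors that rival with probability at most $\frac12+\epsilon$. This covers a rival that swaps two neighbors as well as one that changes everything. Every model has such an order. In the example above with $\epsilon<0.1$, only the true ranking qualifies.

Returning an exact optimum of a nearby instance is the defining property of the *certified algorithms* of Makarychev and Makarychev [12], which grew out of the stability notion of Bilu and Linial [11]. For arbitrary models and small $\epsilon$, we know of no earlier algorithm that achieves (2) with $o(n^2)$ comparisons. We also know of none that achieves it in polynomial time, even when $p$ is given.

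## 2 Results and Outline

We address three questions. 1) Does (2) generalize PAC ranking? 2) Can it be achieved in every model with near-linearly many comparisons? 3) Can it be achieved with little computation?

1) Yes. In Section 3, Lemma 2, we show that under SST and STI the two notions agree up to a factor of 2 in $\epsilon$.

2) Yes. In Section 4, Theorem 5, we find an $\epsilon$-Kemeny ranking of any model using $\mathcal O(\frac n{\epsilon^2}\log^4n\log\frac n\delta)$ comparisons. By Theorem 6, $\Omega(\frac n{\epsilon^2}\log n)$ are necessary. Thus dropping both assumptions costs only logarithmic factors.

3) Yes. In Section 5, Theorem 10, we obtain running time $n^{1+o(1)}$ for fixed $\epsilon$, far less than it takes to read the model. This gives a $(1+\mathcal O(\epsilon))$-certified algorithm for feedback arc set in tournaments, and solves its stable instances exactly.

Section 6 lists what remains open. All proofs are in the appendices.

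## 3 Kemeny Rankings

We first relate (2) to exact optimality. The proof is in A.1.

**Lemma 1.**

*(a) A Kemeny ranking of a model within $\epsilon$ of $p$ is an $\epsilon$-Kemeny ranking of $p$.*

*(b) An $\epsilon$-Kemeny ranking of $p$ is a Kemeny ranking of a model within $2\epsilon$ of $p$.*

*(c) Let $\alpha=\frac{1+2\epsilon}{1-2\epsilon}$. An $\epsilon$-Kemeny ranking $\ell$ has exactly minimum cost once the weights $p_{\ell_i,\ell_j}$, $i<j$, are multiplied by $\alpha$. Its original cost is at most $\alpha$ times the minimum.*

By (b), an $\epsilon$-Kemeny ranking reproduces every feature common to the Kemeny rankings of all models within $2\epsilon$. Such a feature may be the winner, the top ten, or the order of one particular pair.

Next we compare (2) with the usual PAC notion. The proof is in A.2.

**Lemma 2.** *Every $\epsilon$-ranking is an $\epsilon$-Kemeny ranking. Conversely, let $\ell$ be an $\epsilon$-Kemeny ranking.*

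*(a) Under SST and STI, $\ell$ is a $2\epsilon$-ranking.*

*(b) If the model has a ranking $\pi$, then within any block of consecutive positions of $\ell$, the pairs ordered against $\pi$ have average $|\tilde p_{x,y}|$ at most $\epsilon$.*

*(c) In any model, if $\tilde p_{x,y}>\epsilon$ for all $x\in A$ and $y\notin A$, then $\ell$ lists $A$ first.*

Part (b) locates the quadratic barrier of [1]. Bounding the margin of *each* misordered pair takes $\Omega(n^2)$ comparisons even under SST. Bounding their *average*, in all blocks at once, will turn out to be near-linear whenever a ranking exists.

## 4 Ranking

### 4.1 ESTIMATE

Our building block evaluates all rivals of a given order $\ell$ at once, with an error proportional to their distance from $\ell$. It compares nearby elements often and distant ones rarely. This sampling scheme and this form of guarantee are due to [9], whose bound grows as $\eta^{-3}$ in the precision $\eta$. We give an analysis with rate $\eta^{-2}$.

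---
**Algorithm 1** ESTIMATE$(\ell,\eta,\delta)$

1. $\rho\leftarrow\eta/600$, $\ L\leftarrow\ln(10n^3/\delta)$, $\ \lambda\leftarrow\lceil L/\rho^2\rceil$.
2. For each pair $\{x,y\}$, at distance $h$ in $\ell$, run $\lambda$ independent trials. With probability $1/h$ a trial compares $x$ and $y$, recording $h/2$ if $x$ wins and $-h/2$ if $x$ loses. Otherwise it records $0$.
3. $Y_{x,y}\leftarrow$ the average record, and $Y_{y,x}\leftarrow-Y_{x,y}$.
4. **return** the function $G(\sigma)=\sum_{(x,y)\text{ disputed}}Y_{x,y}$.
---

The following lemma bounds its cost and its error. The proof is in B.2.

**Lemma 3.** *For $0<\eta\le1$, ESTIMATE uses $\mathcal O(\frac n{\eta^2}\log n\log\frac n\delta)$ comparisons in expectation, and w.p. $\ge1-\delta$,*
$$\big|G(\sigma)-\big(V(\sigma)-V(\ell)\big)\big|\le\eta\,d(\sigma,\ell)\quad\text{for all }\sigma.\tag{3}$$

### 4.2 Refinement

One could repeatedly move to a rival that violates (2). But each move can expose a new violation, and the obvious bound on the number of moves is of order $n^2/\epsilon$. Repeatedly maximizing $G$, as in [9], makes the cost nearly optimal. It need not give (2), because a long jump may land where $G$ no longer resolves nearby rivals.

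We instead charge for the distance moved, and raise the charge slightly in every round. The charge is the one in Ekeland's variational principle [13]. Raising it echoes the successive tolerances $\epsilon/3$, $2\epsilon/3$, $\epsilon$ of the maxing algorithm in [1].

The argument works over any nonempty family $\mathcal C$ of permitted orders, such as those induced by a class of scoring functions. By default, $\mathcal C$ contains all orders. For $\theta\ge0$, define the *deficit* of $\ell\in\mathcal C$ as
$$\Delta_\theta(\ell)=\max_{\sigma\in\mathcal C}\big[V(\sigma)-V(\ell)-\theta\,d(\sigma,\ell)\big]\ge0.$$
Condition (2) says that $\Delta_\epsilon(\ell)=0$.

A move that is worthwhile at a higher charge must be short relative to the current deficit. Since it is short, the old estimate is still accurate near its destination. The next lemma turns this into a contraction. The proof is in B.3.

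**Lemma 4.** *Suppose $G$ satisfies (3), and $\ell'$ maximizes $G(\sigma)-(\theta+5\eta)d(\sigma,\ell)$ over $\mathcal C$. Then*
$$\Delta_{\theta+6\eta}(\ell')\le2\eta\,d(\ell',\ell)\le\tfrac12\Delta_\theta(\ell).$$

### 4.3 Full Algorithm

---
**Algorithm 2** KEMENY-RANKING$(\mathcal C,\epsilon,\delta)$

1. $R\leftarrow1+\lceil2\log_2n\rceil$, $\ \eta\leftarrow\epsilon/(6R+1)$, $\ \theta\leftarrow0$, $\ \ell\leftarrow$ any order in $\mathcal C$.
2. **repeat** $R$ times:
   - $G\leftarrow$ ESTIMATE$(\ell,\eta,\delta/R)$
   - $\ell\leftarrow\arg\max_{\sigma\in\mathcal C}\,[G(\sigma)-(\theta+5\eta)d(\sigma,\ell)]$
   - $\theta\leftarrow\theta+6\eta$
3. **return** $\ell$.
---

This is our main theorem. The proof is in B.4.

**Theorem 5.** *For every model, KEMENY-RANKING uses $\mathcal O(\frac n{\epsilon^2}\log^4n\log\frac n\delta)$ comparisons in expectation, in $\mathcal O(\log n)$ rounds. W.p. $\ge1-\delta$, its output satisfies (2) for all $\sigma\in\mathcal C$. In particular, when $\mathcal C$ contains all orders, the output is an $\epsilon$-Kemeny ranking.*

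The problem contains noisy sorting [14], so the standard information bound applies. The proof is in B.5.

**Theorem 6.** *For $\epsilon\le\frac18$, any algorithm that finds an $\epsilon$-Kemeny ranking of every model w.p. $\ge\frac12$ uses $\Omega(\frac n{\epsilon^2}\log n)$ comparisons in expectation on some model.*

## 5 Ranking in Almost-Linear Time

KEMENY-RANKING searches over $n!$ orders. We now replace that search with local improvements. In this section, $\mathcal C$ contains all orders.

### 5.1 Reduction to Local Moves

The *$\theta$-gain* of passing from $\ell$ to $\sigma$ is $V(\sigma)-V(\ell)-\theta\,d(\sigma,\ell)$. Let $a_\theta(x)$ be the largest $\theta$-gain from relocating the single element $x$. Let $b_\theta(I)$ be the largest from rearranging an interval $I$ of positions. Both are nonnegative, as doing nothing is allowed.

We only need the intervals
$$\mathcal I=\big\{(j2^k,(j+2)2^k]\cap[n]\;:\;j,k\ge0,\ \ 2^k<2n,\ \ j2^k<n\big\},$$
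indexed by $(j,k)$. There are at most $4n$ of them, of total length $\mathcal O(n\log n)$.

These two kinds of moves also underlie the approximation schemes of [7, 8]. We show that they account for the entire deficit of *any* order, with no error term depending on its cost. Moreover, an interval matters only if its gain is quadratic in its length, so that sampling can detect it. Write $u_+=\max(u,0)$. The proof is in C.1.

**Lemma 7.** *Let $0\le\theta\le\frac12$, $0<\gamma\le1$ and $\kappa=(\gamma/28)^{11}/3200$. For every model and every order $\ell$,*
$$\Delta_{\theta+\gamma}(\ell)\le\sum_xa_\theta(x)+3\sum_{I\in\mathcal I}\big(b_\theta(I)-\kappa|I|^2\big)_+.$$

### 5.2 MOVE and SHUFFLE

Two subroutines collect the terms on the right. The second is a standard dense approximation scheme in the style of [15, 16]. Here $\theta,\gamma,\kappa$ are as in Lemma 7. Descriptions and proofs are in C.2 and C.3.

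**Lemma 8.** *W.p. $\ge1-\delta'$, MOVE$(x)$ relocates $x$ with $\theta$-gain at least $a_{\theta+2\gamma}(x)$. Its expected time and number of comparisons are $\gamma^{-2}\log^{\mathcal O(1)}\frac n{\delta'}$.*

**Lemma 9.** *W.p. $\ge1-\delta'$, SHUFFLE$(I)$ rearranges $I$ with $\theta$-gain at least $(b_\theta(I)-\kappa|I|^2)_+$. It uses $|I|\,\kappa^{-\mathcal O(1)}\log\frac1{\delta'}$ comparisons and time $|I|\,2^{\kappa^{-\mathcal O(1)}}\log^{\mathcal O(1)}\frac n{\delta'}$.*

### 5.3 Full Algorithm

The algorithm applies random local moves in $R$ phases of increasing charge. The deficit at the next charge need not fall with every move, but it is small on average over a phase. Each phase therefore stops at a random time.

---
**Algorithm 3** FAST-RANKING$(\epsilon,\delta,R)$

1. $\gamma\leftarrow\epsilon/(3R+1)$, $\ K\leftarrow(n^2/(\gamma\delta))^{1/R}$, $\ M\leftarrow\lceil15nK\rceil$, $\ \delta'\leftarrow\delta/(2RM)$.
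2. $\theta\leftarrow0$, $\ \ell\leftarrow$ any order.
3. **repeat** $R$ times:
   - Draw $T$ uniformly from $\{0,\dots,M-1\}$.
   - $T$ times, update $\ell$ by one task drawn uniformly from all MOVE$(x)$, $x\in[n]$, and SHUFFLE$(I)$, $I\in\mathcal I$.
   - $\theta\leftarrow\theta+3\gamma$
4. **return** $\ell$.
---

The next theorem gives its guarantee. The proof is in C.4.

**Theorem 10.** *For every model and integer $R\ge1$, FAST-RANKING outputs an $\epsilon$-Kemeny ranking w.p. $\ge1-\delta$. Its expected number of comparisons is*
$$n\,(n^2/\delta)^{1/R}\Big(\frac R\epsilon\log\frac n\delta\Big)^{\mathcal O(1)},$$
*and its expected time is at most $2^{(R/\epsilon)^{\mathcal O(1)}}$ times this bound. For fixed $\epsilon$, $\delta=\frac1n$ and a suitable $R$, both are $n^{1+o(1)}$.*

When the weights $p_{x,y}$ are given, comparisons can be simulated. By Lemma 1(c), we then have an $\alpha$-certified algorithm for every fixed $\alpha>1$. An instance is *$\alpha$-stable* if one order remains the unique optimum whenever the weights are multiplied by factors in $[1,\alpha]$. Such instances are therefore solved exactly, with high probability, in expected time $n^{1+o(1)}$.

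Time polynomial in both $n$ and $1/\epsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, for $p_{x,y}\in\{0,1\}$ the differences in (1) are multiples of $\frac12$, so $\epsilon=n^{-2}$ forces an exact optimum, which is NP-hard to find [6].

## 6 Conclusion

In every model, near-linearly many comparisons produce an order that is exactly optimal for a nearby model. SST and STI are needed only to interpret this order as an $\mathcal O(\epsilon)$-ranking.

Three questions remain open.

- For constant $\delta$, our upper and lower bounds differ by a factor of $\log^4n$. Under SST and STI, the specialized algorithm of [3] uses fewer comparisons than ours.
- We obtain $n\,\mathrm{polylog}\,n$ comparisons and $n^{1+o(1)}$ time, but not in the same run.
- We do not know whether the first element of some $\epsilon$-Kemeny ranking can be found with $\mathcal O(n/\epsilon^2)$ comparisons, as an approximate Borda maximum can [1].

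Our constants are large, and we have not run experiments.

## A Kemeny Rankings

Given $\ell$ and $\theta$, define the *shifted matrix* $q$ by $q_{x,y}=\tilde p_{x,y}+\theta$ if $x$ precedes $y$ in $\ell$, and $q_{x,y}=\tilde p_{x,y}-\theta$ otherwise. It is antisymmetric, with $|q_{x,y}|\le\frac12+\theta$. Let $V_q$ be $V$ with $q$ in place of $\tilde p$. By (1),
$$V_q(\sigma)-V_q(\ell)=V(\sigma)-V(\ell)-\theta\,d(\sigma,\ell).\tag{4}$$

### A.1 Proof of Lemma 1

(a) In the nearby model the sum (1) is at most $0$. Returning to $p$ changes each of its $d(\sigma,\ell)$ terms by at most $\epsilon$.

(b) Take $\theta=\epsilon$. By (2) and (4), $\ell$ maximizes $V_q$. The matrix $q/(1+2\epsilon)$ has entries in $[-\frac12,\frac12]$, so it is the centered matrix of a model. Its entries differ from those of $\tilde p$ by $|\pm\epsilon-2\epsilon\tilde p_{x,y}|/(1+2\epsilon)\le2\epsilon$.

(c) Let $d=d(\sigma,\ell)$. Under the new weights, the cost of $\sigma$ minus that of $\ell$ is
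$$\sum_{(x,y)\text{ disputed}}(\alpha p_{y,x}-p_{x,y})\ge\alpha(\tfrac12-\epsilon)d-(\tfrac12+\epsilon)d=0.$$
The reweighting leaves the cost of $\ell$ unchanged and multiplies any other cost by at most $\alpha$. ∎

### A.2 Proof of Lemma 2

For an $\epsilon$-ranking, every term of (1) is at most $\epsilon$, which gives (2).

(a) Suppose $m=\tilde p_{\ell_j,\ell_i}>2\epsilon$ for some $i<j$, and choose such a pair with $j-i$ minimal. Write $u=\ell_i$ and $v=\ell_j$, and let $z$ lie between them in $\ell$.

If $z\succeq v$, SST gives $\tilde p_{z,u}\ge m$. If $u\succeq z$, it gives $\tilde p_{v,z}\ge m$. Both contradict minimality. Hence $v\succeq z\succeq u$, and STI gives $\tilde p_{v,z}+\tilde p_{z,u}\ge m$.

Apply (2) to the rival that moves $u$ just after $v$, and to the rival that moves $v$ just before $u$. Adding the two inequalities,
$$2\epsilon(j-i)\ge2m+\sum_z(\tilde p_{z,u}+\tilde p_{v,z})\ge m(j-i+1).$$
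This contradicts $m>2\epsilon$.

(b) Apply (2) to the rival that sorts the block according to $\pi$.

(c) Otherwise some $y\notin A$ immediately precedes some $x\in A$, and swapping them violates (2). ∎

## B Ranking

### B.1 Notation

Here and in Appendix C, rename the elements so that $\ell=1,\dots,n$. Let $\sigma(x)$ be the position of $x$ in $\sigma$.

The *displacement* of $x$ is $D(x)=|\sigma(x)-x|$, and $x$ is a *mover* if $D(x)>0$. Its *path* $P_x$ is the integer interval with endpoints $x$ and $\sigma(x)$. Each $x$ belongs to at least $D(x)$ disputed pairs, so, as in [17],
$$F:=\sum_xD(x)\le2d(\sigma,\ell).\tag{5}$$
Let $\mu$ be the measure that puts mass $D(x)$ at each of the two endpoints of $P_x$, for every $x$. Its total mass is $2F$.

Finally, let $\tau(x)=\sigma(x)+\frac12$ for movers, and $\tau(x)=x$ otherwise. Sorting by $\tau$ gives $\sigma$. For $z\ne x$, the definitions give:

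> (P) If $z$ or $\tau(z)$ lies strictly between $x$ and $\tau(x)$, then $z$ or $\sigma(z)$ belongs to $P_x$.

### B.2 Proof of Lemma 3

The expected number of comparisons is $\lambda\sum_{x<y}\frac1{y-x}\le\lambda n(1+\ln n)$. It remains to prove (3).

**Concentration.** A record $\xi$ for a pair at distance $h$ satisfies
$$\mathbb E\xi=\tilde p_{x,y},\qquad\mathbb E|\xi|=\tfrac12,\qquad\mathbb E\xi^2=\tfrac h4,\qquad|\xi|\le\tfrac h2.$$
Let $e_{x,y}=Y_{x,y}-\tilde p_{x,y}$, and let $U_{x,y}$ be the average of $|\xi|-\frac12$ over the pair's trials. Then $|e_{x,y}|\le U_{x,y}+1$.

Bernstein's inequality states that a sum of independent centered variables, each bounded by $B$ in absolute value and with total variance $v$, exceeds $\sqrt{2vu}+Bu$ in absolute value w.p. at most $2e^{-u}$.

Fix a set of distinct pairs, with a sign for each. Suppose their distances are at most $H$ and sum to at most $S$. Take $v=S/(4\lambda)$, $B=H/\lambda$ and $u=mL$. Then, except w.p. $2e^{-mL}$,
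$$\Big|\sum\pm e_{x,y}\Big|\le\rho\sqrt{Sm}+\rho^2Hm.\tag{6}$$
The same bound applies to $\sum U_{x,y}$.

Apply this with $m=1$. Except w.p. $4n^2e^{-L}$, the following hold for all $x\ne z$, where $D=|x-z|$.

- **(i)** The sum of $e_{x,y}$ over $y$ from $x$ (exclusive) to $z$ (inclusive) has absolute value at most $2\rho D$.
- **(ii)** If $\rho D\ge1$, the sum of $|e_{x,y}|$ over all $y\ne x$ within distance $\rho D$ of $x$ or $z$ is at most $8\rho D$.

For (i), use $S\le D^2$ and $H\le D$. For (ii), there are at most $6\rho D$ terms, so $H\le2D$ and $S\le12\rho D^2\le D^2$. Hence $\sum U_{x,y}\le2\rho D$.

**Decomposition.** Let $\chi(s,t)=\mathbf 1\{s>t\}$. The error in (3) is $\sum_{x<y}e_{y,x}\,\chi(\tau(x),\tau(y))$. For $x<y$, define $c_{x,y}$ by
$$\chi(\tau(x),\tau(y))=\chi(\tau(x),y)+\chi(x,\tau(y))+c_{x,y}.$$
The first two terms produce at most one sum of type (i) for each mover, of length at most its displacement. They contribute at most $2\rho F$ in absolute value.

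Since $\chi(x,y)=0$,
$$c_{x,y}=\big[\chi(\tau(x),\tau(y))-\chi(\tau(x),y)\big]-\big[\chi(x,\tau(y))-\chi(x,y)\big].$$
The brackets cannot have opposite signs, so $|c_{x,y}|\le1$. Say that the pair *interacts* if $c_{x,y}\ne0$. In that case both elements are movers. By (P), and the symmetric grouping of the four terms, each path contains an endpoint of the other.

From now on, name an interacting pair so that $D(x)\ge D(y)$, breaking ties by index, and call $y$ its *follower*.

If $D(y)\le\rho D(x)$, then $\rho D(x)\ge1$ and $y$ is within $\rho D(x)$ of $x$ or $\sigma(x)$. By (ii), all such pairs contribute at most $8\rho F$. Call the other interacting pairs *balanced*.

**Balanced pairs.** For a mover $y$, let $t(y)$ be the largest power of two not exceeding $\max\big(D(y),\sqrt{\mu(P_y)}\big)$. For $t=1,2,4,\dots$, let $Z_t$ be the contribution of the balanced pairs whose follower has $t(y)=t$. Define
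$$A_t=\big\{\text{movers }x:\ D(x)\ge t\ \text{ or }\ \mu([x-2t,x+2t])\ge t^2\big\},\qquad m=|A_t|.$$

Both members of each pair in $Z_t$ lie in $A_t$. This is clear if $D(y)\ge t$. Otherwise $\mu(P_y)\ge t^2$ and $P_y\subseteq[y-t,y+t]$, so $y\in A_t$. As for $x$, either $D(x)\ge t$, or $P_y\subseteq[x-2t,x+2t]$ because $P_y$ contains $x$ or $\sigma(x)$.

Each such pair has distance
$$|x-y|\le2D(x)<2D(y)/\rho<4t/\rho.$$
For a fixed follower $y$, these distances sum to at most $2\mu(P_y)<8t^2$. So we may take $H=4t/\rho$ and $S=8mt^2$ in (6), which then gives
$$|Z_t|\le7\rho\,t\,|A_t|.\tag{7}$$

We need (7) for all $\sigma$ simultaneously. The signed set of pairs in $Z_t$ is determined by listing, for each $x\in A_t$, the element $x$, its position $\sigma(x)$, and whether $t(x)=t$. Thus at most $(2n^2)^m$ signed sets arise for given $t$ and $m$. There are at most $n$ relevant values of $t$. So (7) holds for all $\sigma$ and $t$, except w.p.
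$$n\sum_{m\ge1}2(2n^2e^{-L})^m\le8n^3e^{-L}.$$
Together with (i) and (ii), the failure probability is at most $10n^3e^{-L}=\delta$.

**Summing over scales.** We use a Vitali covering argument. Let $r(x)$ be the largest power of two $r$ with $\mu([x-2r,x+2r])\ge r^2$, or $0$ if there is none.

Repeatedly select a remaining $x$ with the largest $r=r(x)>0$, and discard all positions within distance $4r$ of it. At most $9r$ positions are discarded. Their $r$-values sum to at most $9r^2\le9\mu([x-2r,x+2r])$. The selected windows $[x-2r,x+2r]$ are disjoint, so $\sum_xr(x)\le18F$. Therefore
$$\sum_tt\,|A_t|\le2\sum_x\max(D(x),r(x))\le38F.$$

By (5), the total error is at most
$$(2+8+7\cdot38)\rho F\le552\rho\,d(\sigma,\ell)\le\eta\,d(\sigma,\ell).\qquad∎$$

### B.3 Proof of Lemma 4

Let $r=d(\ell',\ell)$. Since $G(\ell)=0$, maximality gives $G(\ell')\ge(\theta+5\eta)r$. By (3), $V(\ell')-V(\ell)\ge(\theta+4\eta)r$. Hence $\Delta_\theta(\ell)\ge4\eta r$, which is the second inequality.

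For the first, take $\sigma\in\mathcal C$ and let $s=d(\sigma,\ell)$. Using (3), maximality and the triangle inequality in turn,
$$\begin{aligned}V(\sigma)-V(\ell')&\le G(\sigma)-G(\ell')+\eta(s+r)\\&\le(\theta+5\eta)(s-r)+\eta(s+r)\\&=(\theta+6\eta)(s-r)+2\eta r\\&\le(\theta+6\eta)\,d(\sigma,\ell')+2\eta r.\qquad∎\end{aligned}$$

### B.4 Proof of Theorem 5

Each round uses fresh comparisons. By Lemma 3, w.p. $\ge1-\delta$, (3) holds in all $R$ rounds.

By Lemma 4, the deficit at the current $\theta$ is at most $2\eta\binom n2\le\eta n^2$ after the first round, and each later round at least halves it. The output thus has $\Delta_{6R\eta}(\ell)\le\eta n^22^{1-R}\le\eta$. Every $\sigma\ne\ell$ in $\mathcal C$ has $d(\sigma,\ell)\ge1$, so
$$V(\sigma)-V(\ell)\le6R\eta\,d(\sigma,\ell)+\eta\le\epsilon\,d(\sigma,\ell).$$

The expected number of comparisons is
$$R\cdot\mathcal O\Big(\frac{nR^2}{\epsilon^2}\log n\log\frac{nR}\delta\Big)=\mathcal O\Big(\frac n{\epsilon^2}\log^4n\log\frac n\delta\Big).\qquad∎$$

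### B.5 Proof of Theorem 6

Draw an order $\pi$ uniformly, and set $\tilde p_{x,y}=2\epsilon$ whenever $x$ precedes $y$ in $\pi$. By Lemma 2(c), $\pi$ is the only $\epsilon$-Kemeny ranking.

Suppose an algorithm uses at most $Q$ comparisons in expectation on each of these models. Stopped after $4Q$ comparisons, it still finds $\pi$ w.p. $\ge\frac14$. Given $\pi$ and the past, each outcome has KL divergence at most $16\epsilon^2$ from a fair coin. So the transcript carries at most $64\epsilon^2Q$ nats about $\pi$. Fano's inequality gives $64\epsilon^2Q\ge\frac14\ln n!-\ln2$. ∎

## C Ranking in Almost-Linear Time

Let $q$ be the shifted matrix for $\ell$ and $\theta$, so $|q_{x,y}|\le1$. By (4), the $\theta$-gain of $\sigma$ is $V_q(\sigma)-V_q(\ell)$.

### C.1 Proof of Lemma 7

Fix $\sigma$ and let $\beta=\gamma/28$. Call a mover $x$ *heavy* if $\mu(P_x)\ge\beta^2D(x)^2$, and *light* otherwise. We will enclose most heavy paths in disjoint intervals, and treat the light movers one at a time.

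**Enclosing the heavy paths.** We use region growing, in the spirit of [18]. Maintain a set of *remaining* heavy movers, initially all of them. Their paths avoid all intervals chosen so far.

Pick a remaining $x$ with the largest displacement $D$. Let $\Gamma\subseteq[n]$ be the maximal interval that contains $P_x$ and avoids the chosen intervals. For $j\ge0$, let $J_j$ be $P_x$ extended by $jD$ positions on each side and intersected with $\Gamma$. Let $w_j$ be the total displacement of the remaining movers whose paths meet $J_j$ but are not contained in it.

Each such path lies in $\Gamma$ and has displacement at most $D$, so it has an endpoint in $J_{j+1}\setminus J_j$. That set has at most $2D$ positions, and each position is an endpoint of at most two paths. Hence
$$w_j\le\mu(J_{j+1})-\mu(J_j)\qquad\text{and}\qquad w_j\le4D^2.$$

Choose $J=J_j$ for the first $j$ with $w_j\le\beta\mu(J_j)$. Since $\mu(J_0)\ge\beta^2D^2$, every index $i$ that fails this test satisfies
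$$\mu(J_i)<4D^2/\beta\qquad\text{and}\qquad\mu(J_{i+1})\ge\mu(J_i)+\beta^3D^2.$$
So $j$ exists and $j\le4\beta^{-4}$. It follows that $|J|\le(2j+2)D\le10\beta^{-4}D$, and therefore
$$|J|^2\le100\beta^{-10}\mu(J).\tag{8}$$

Among the remaining movers, call those with paths inside $J$ *enclosed*, and those counted by $w_j$ *cut*. Remove both kinds and repeat. The process ends because $x$ itself is enclosed.

The chosen intervals are disjoint, so $\sum_J\mu(J)\le2F$. In particular, the cut movers have total displacement at most $2\beta F$.

**From $\ell$ to $\sigma$.** Give each element $x$ the key $x$, and order the elements by key. Switch the movers' keys to $\tau(x)$ one at a time: first the enclosed movers, then the cut ones, then the light ones. This turns $\ell$ into $\sigma$. We bound the increase of $V_q$ in each stage.

*Enclosed movers.* This stage only rearranges each chosen interval, so it gains at most $\sum_Jb_\theta(J)$.

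If $2^{k-1}<|J|\le2^k$, assign $J$ to a member $I\supseteq J$ of $\mathcal I$ with scale index $k$. Then $|I|\le4|J|$ and $b_\theta(J)\le b_\theta(I)$, and each $I$ receives at most three intervals. By (8),
$$\sum_J16\kappa|J|^2\le3200\kappa\beta^{-10}F=\beta F.$$
So this stage gains at most
$$3\sum_{I\in\mathcal I}\big(b_\theta(I)-\kappa|I|^2\big)_++\beta F.$$

*Cut movers.* Keys are distinct multiples of $\frac12$, so switching $x$ passes at most $2D(x)$ elements. This stage gains at most $4\beta F$.

*Light movers.* Let $x$ be light and $D=D(x)$. If no other key had been switched, switching $x$ would be a single-element move in $\ell$, gaining at most $a_\theta(x)$.

The set of elements that $x$ actually passes differs only in movers $z$ for which exactly one of $z$ and $\tau(z)$ lies strictly between $x$ and $\tau(x)$. We count these in two groups.

- Those with $D(z)\ge\beta D$ each contribute at least $\beta D$ to $\mu(P_x)$, by (P). Since $x$ is light, there are fewer than $\beta D$ of them.
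- Those with $1\le D(z)<\beta D$ exist only if $\beta D>1$, and they lie within $\beta D+\frac12$ of $x$ or $\tau(x)$. There are at most $2(2\beta D+2)\le8\beta D$ of them.

So switching $x$ gains at most $a_\theta(x)+9\beta D$, and this stage gains at most $\sum_xa_\theta(x)+9\beta F$.

Adding the stages, the $\theta$-gain of $\sigma$ exceeds the right side of the lemma by at most $14\beta F$. By (5), this is at most $\gamma\,d(\sigma,\ell)$. Subtract $\gamma\,d(\sigma,\ell)$ and maximize over $\sigma$. ∎

### C.2 MOVE and Proof of Lemma 8

MOVE$(x)$ runs the trials of ESTIMATE$(\ell,\gamma,\delta')$ only for the pairs containing $x$. It performs the relocation of $x$, possibly the trivial one, that maximizes $G(\sigma)-(\theta+\gamma)d(\sigma,\ell)$.

By event (i) of B.2, w.p. $\ge1-\delta'$ every relocation is estimated within $\gamma\,d(\sigma,\ell)$. The maximum is then at least $a_{\theta+2\gamma}(x)$, and the true $\theta$-gain of the chosen move is at least that maximum.

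The expected number of comparisons is $\mathcal O(\lambda\log n)$. The trials that record $0$ can be skipped. For each trial index and each side of $x$, start at distance $h=1$. Then jump from $h$ to $\lceil h/u\rceil$, with $u$ uniform in $(0,1)$. This has the right law because
$$\prod_{i=h+1}^k\Big(1-\frac1i\Big)=\frac hk.$$
Only the trivial move and the compared positions can be maximizers. Storing $\ell$ in a balanced search tree costs $\mathcal O(\log n)$ time per access. ∎

### C.3 SHUFFLE and Proof of Lemma 9

Let $m=|I|$ and $k=\lceil36/\kappa\rceil$, and restrict $V_q$ to the elements in $I$. One comparison gives an unbiased sample of $q_{x,y}$ in $[-1,1]$.

**A list of candidates.** We first build a list that, w.p. $\ge1-\delta'/2$, contains an order within $\kappa m^2/4$ of $\max V_q$. If $m\le k$, list all orders. Otherwise we follow the hybrid argument of [15].

For an assignment $f:I\to[k]$ of elements to buckets, let
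$$W(f)=\tfrac12\sum_{f(x)<f(y)}q_{x,y}.$$
Breaking ties by $\ell$, or by its reverse, gives two orders whose values average to $W(f)$. Cutting an optimal order into $k$ buckets of size at most $2m/k$ shows that a maximizer $f_0$ of $W$ has $W(f_0)\ge\max V_q-m^2/k$.

Split $I$ into groups $I_1,\dots,I_k$ of size at most $2m/k$. For each $g$, draw $k^3$ independent uniform elements of $I$. Compare every $x\in I_g$ with each drawn element outside $I_g$.

Obtain $f_g$ from $f_{g-1}$ by moving each $x\in I_g$ to the bucket $c$ that maximizes the sample estimate of
$$\tfrac12\sum_{y\in I\setminus I_g}q_{x,y}\,\mathrm{sgn}\big(f_{g-1}(y)-c\big).$$
The samples for group $g$ are independent of $f_{g-1}$. So each estimate is unbiased, with variance at most $m^2/(4k^3)$. The expected largest error over the $k$ buckets is at most $m/(2k)$, and each $x$ loses at most $m/k$ in expectation on its pairs with elements outside $I_g$. The pairs inside $I_g$ change $W$ by at most $2m^2/k^2$.

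Summing over the groups,
$$\mathbb E\,[W(f_0)-W(f_k)]\le4m^2/k.$$
This difference is nonnegative. By Markov's inequality, w.p. $\ge\frac12$ one of the two orders given by $f_k$ is within $9m^2/k\le\kappa m^2/4$ of optimal.

Given the samples, $f_k$ is determined by the $k^4$ values $f_{g-1}(y)$ at the drawn elements. List the orders arising from all $k^{k^4}$ choices of these values, which needs no further comparisons. Repeat the construction $\lceil\log_2(2/\delta')\rceil$ times.

**Choosing a candidate.** Let $N$ be the length of the list. Compare $\mathcal O(\kappa^{-2}\log(N/\delta'))$ uniformly random pairs in $I$. By Hoeffding's inequality, w.p. $\ge1-\delta'/2$ this estimates every candidate's $\theta$-gain within $\kappa m^2/8$.

Apply the candidate with the largest estimate if that estimate is at least $\kappa m^2/8$, and otherwise do nothing. The resulting gain is nonnegative. If $b_\theta(I)>\kappa m^2$, the largest estimate is at least $b_\theta(I)-3\kappa m^2/8$. A candidate is then applied, and it gains at least $b_\theta(I)-\kappa m^2/2$.

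The bounds on time and comparisons follow from $k=\mathcal O(1/\kappa)$ and $N=\mathcal O(k^{k^4}\log\frac1{\delta'})$. ∎

### C.4 Proof of Theorem 10

For the analysis, whenever a call misses the guarantee of Lemma 8 or 9, replace its result by the move of the same kind with the largest $\theta$-gain. There are at most $RM$ calls, so this process agrees with the real one w.p. $\ge1-\delta/2$.

Consider a phase with charge $\theta$. Apply Lemma 7 at $\theta+2\gamma\le\epsilon$, and use $b_{\theta+2\gamma}\le b_\theta$. For any current order $\ell$, the guaranteed gains of all tasks sum to at least $\Delta_{\theta+3\gamma}(\ell)/3$. There are at most $5n$ tasks, so a random one has expected $\theta$-gain at least $\Delta_{\theta+3\gamma}(\ell)/(15n)$.

Imagine running the phase for $M$ steps, through orders $\ell^{(0)},\dots,\ell^{(M)}$. By the triangle inequality for $d$, their $\theta$-gains sum to at most
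$$V(\ell^{(M)})-V(\ell^{(0)})-\theta\,d(\ell^{(M)},\ell^{(0)})\le\Delta_\theta(\ell^{(0)}).$$
Since $T$ is uniform and independent of these steps,
$$\mathbb E\big[\Delta_{\theta+3\gamma}(\ell^{(T)})\,\big|\,\ell^{(0)}\big]\le\frac{15n}M\,\Delta_\theta(\ell^{(0)})\le\frac{\Delta_\theta(\ell^{(0)})}K.$$

Initially $\Delta_0\le n^2/4$. After $R$ phases,
$$\mathbb E\,\Delta_{3R\gamma}(\ell)\le\frac{n^2}{4K^R}=\frac{\gamma\delta}4.$$
By Markov's inequality, $\Delta_{3R\gamma}(\ell)\le\gamma$ w.p. $\ge1-\delta/4$. In that case every $\sigma\ne\ell$ satisfies
$$V(\sigma)-V(\ell)\le3R\gamma\,d(\sigma,\ell)+\gamma\le\epsilon\,d(\sigma,\ell).$$
So the real algorithm succeeds w.p. $\ge1-\delta$.

There are at most $RM=\mathcal O\big(Rn(n^2/\delta)^{1/R}/\gamma\big)$ steps. The intervals in $\mathcal I$ have total length $\mathcal O(n\log n)$, so a random task involves an interval of expected length $\mathcal O(\log n)$. Lemmas 8 and 9, with $1/\kappa=(R/\epsilon)^{\mathcal O(1)}$, now give the stated costs.

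Finally, fix $\epsilon$, let $\delta=1/n$, and take $R=\lceil(\log n)^c\rceil$ for a small enough absolute constant $c>0$. Then $(n^2/\delta)^{1/R}$ and $2^{(R/\epsilon)^{\mathcal O(1)}}$ are both $n^{o(1)}$. ∎
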